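# On the Competitive Ratio of Online Temporal-Difference Learning with LSTD

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares temporal-difference learning (LSTD) is the standard second-order method for predicting discounted returns. Loss bounds that hold for every sequence of features and rewards have long been known for first-order temporal-difference learning, and for second-order methods with a symmetric covariance matrix. The case of LSTD, whose matrix is not symmetric, has remained open. In this paper, we determine its competitive ratio exactly. With $d$ features and discount factor $\gamma$, the cumulative squared error of regularized, clipped LSTD($\lambda$) is at most $\rho^d$ times the regularized error of the best linear predictor, plus a term logarithmic in the number of rounds, where

$$\rho=\frac{(1+\gamma)(1-\gamma\lambda)}{(1-\gamma)(1+\gamma\lambda)}.$$

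For every smaller factor, the additive term must grow linearly. When the number of rounds is a sufficiently large polynomial in $d$, the optimal factor is instead $d^{\beta}$ up to logarithms, with $\beta=\frac2\pi\arcsin\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda}$. Both upper bounds follow by placing LSTD in a complex one-parameter family of recursions that reduces to ordinary least squares on the real line.

## 1 Introduction

Temporal-difference (TD) algorithms predict discounted sums of future rewards. They are often run online, on streams that are far from stationary. LSTD (Bradtke & Barto, 1996; Boyan, 2002) replaces the gradient steps of TD by the solution of a linear system. It needs no step size, and on an ergodic Markov chain it has the same limit as TD. It is therefore usually regarded as a more data-efficient version of the same method.

The standard guarantee without statistical assumptions is a *relative loss bound*, which compares the total loss of the learner with that of the best linear predictor in hindsight. Schapire & Warmuth (1996) proved such bounds for a variant of TD($\lambda$), with a multiplicative factor independent of the dimension. Forster & Warmuth (2003) obtained a logarithmic additive term by designing a second-order algorithm that keeps temporal differences out of its covariance matrix. Their analysis leaves LSTD open, and to our knowledge no relative loss bound has since been proved for LSTD($\lambda$) with $\lambda<1$. The obstacle is the non-symmetric LSTD matrix, for which the usual quadratic potential does not telescope.

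We show that LSTD does satisfy a relative loss bound, and that its factor must grow with the dimension.

**Contributions.**

1. We prove a relative loss bound for LSTD($\lambda$) with factor $\rho^d$ and a logarithmic additive term. It follows from a general inequality for recursive instrumental-variable estimators.
2. We show that $\rho^d$ is the exact competitive ratio, for every dimension, discount factor, trace parameter and regularization. For LSTD(0) it equals $\big(\frac{1+\gamma}{1-\gamma}\big)^d$.
3. We prove a second bound whose factor is $(d\log T)^\beta$ up to logarithms, where $T$ is the number of rounds. The exponent $\beta$ is optimal, already for $T$ polynomial in $d$.
4. We extend both bounds to the estimation of value functions from stochastic rewards, without stationarity, mixing or eigenvalue conditions.

## 2 Related Work

Three lines of work are closest to ours.

**Worst-case analysis of TD learning.** Our protocol is that of Schapire & Warmuth (1996), whose leading factor for $\lambda=0$ is $1/(1-\gamma^2)$. The algorithm of Forster & Warmuth (2003) has factor one, and extends the online regression methods of Vovk (2001) and Azoury & Warmuth (2001). Its matrix is symmetric, as in our boundary case $\lambda=1$. Li (2008) and Sun & Bagnell (2015) give worst-case guarantees for methods that descend the squared Bellman residual. None of these analyses applies to the LSTD matrix for $\lambda<1$.

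**Approximation factors of LSTD.** For a stationary chain, the squared error of the TD(0) fixed point is at most $1/(1-\gamma^2)$ times the best possible (Tsitsiklis & Van Roy, 1997; see Mou et al., 2020). Scherrer (2010) studies this fixed point as an oblique projection. Mou et al. (2020) and Amortila et al. (2023) study the optimality of such factors. Lazaric et al. (2012) prove a dimension-free factor for *pathwise* LSTD on the states used for training. These results concern a single weight vector, whereas we sum the errors of all the intermediate ones. We use the pathwise matrix of Lazaric et al. (2012), and bound its inverse through its symmetric part, as Brellmann et al. (2024) do for the resolvent of regularized LSTD.

**Recursive least squares and complex analysis.** Bradtke & Barto (1996) derived LSTD as an instrumental-variable method. Hassibi & Kailath (2001) bound the worst-case energy gain of recursive least squares, where instruments and regressors coincide. Our analytic tools are classical: removing poles with a Blaschke product, interpolating an analytic family of operators (Stein, 1956), and the power growth of Wiener–Hopf factors at a phase jump (Böttcher & Silbermann, 2006). What we add is an analytic family that connects LSTD to least squares, together with sequences on which the resulting bounds are attained.

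## 3 Preliminaries

**Notations.** We write $M^\top$, $\overline M$ and $M^*$ for the transpose, conjugate and adjoint of $M$, and $\mathcal H(M)=(M+M^*)/2$ for its Hermitian part. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_V^2=x^*Vx$. The rotation of $\mathbb R^2$ by the angle $\alpha$ is $R_\alpha$.

**Online Prediction of Discounted Returns.** Fix $\gamma\in[0,1)$. In round $t$, the learner observes $x_t\in\mathbb R^d$, predicts $\hat y_t$, and receives a reward $r_t$. The target is the return

$$y_t=\sum_{j\ge0}\gamma^jr_{t+j},\qquad\text{so that}\qquad r_t=y_t-\gamma y_{t+1}.$$

Every bounded sequence $(y_t)$ arises in this way. We assume only that $|y_t|\le Y$ for a known $Y$. A sequence is *normalized* if, in addition, $\|x_t\|\le1$ for all $t$.

**Relative Loss Bounds.** For a regularization parameter $a>0$, define

$$L_T=\sum_{t=1}^T(y_t-\hat y_t)^2,\qquad L_T(u)=\sum_{t=1}^T(y_t-u^\top x_t)^2,\qquad L_T^\star=\min_{u\in\mathbb R^d}\big\{L_T(u)+a\|u\|^2\big\}.$$

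The *competitive ratio* of a learner is the infimum of all $\alpha\ge0$ such that $L_T\le\alpha L_T^\star+o(T)$ uniformly over normalized sequences. Our additive terms involve

$$V_t=aI+\sum_{s=1}^tx_sx_s^\top,\qquad\Gamma_T=\log\det(V_T/a).$$

On normalized sequences, $\Gamma_T\le d\log\big(1+\frac{T}{ad}\big)$.

## 4 System Model

We now define the algorithm and rewrite it in the form used in the analysis.

### 4.1 Regularized LSTD($\lambda$)

Let $\lambda\in[0,1]$ and $\kappa=\gamma\lambda$. The eligibility traces are $z_0=0$ and $z_t=\kappa z_{t-1}+x_t$. In round $t$, LSTD($\lambda$) computes

$$\hat A_t=aI+\sum_{s=1}^{t-1}z_s(x_s-\gamma x_{s+1})^\top,\qquad\hat b_t=\sum_{s=1}^{t-1}z_sr_s,\qquad\theta_t=\hat A_t^{-1}\hat b_t.\tag{1}$$

Its prediction $\hat y_t$ is $x_t^\top\theta_t$ clipped to $[-Y,Y]$, or $0$ if $\hat A_t$ is singular. Some safeguard of this kind is needed: for $d=1$, $x_1=\sqrt a$ and $x_2=2\sqrt a/\gamma$, we have $\hat A_2=0$. Clipping is never active in our lower bounds.

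### 4.2 Instruments and the Angle of LSTD

For $s\ge1$, define the *instrument* $w_s=z_s-\gamma z_{s-1}$. We represent the regularization by $d$ *artificial rounds* $s=1-d,\dots,0$. In these rounds $y_s=0$, and $x_s=w_s$ runs through $\sqrt a$ times the standard basis. Sums written $\sum_{s\le t}$ include the artificial rounds. Summation by parts gives

$$A_t:=\sum_{s\le t}w_sx_s^\top=\hat A_t+z_tx_t^\top,\qquad\sum_{s\le t}w_sy_s=\hat b_t+z_ty_t.\tag{2}$$

Our factors are governed by a single angle $\phi\in[0,\pi/2)$:

$$\sin\phi=\frac{\gamma-\kappa}{1-\gamma\kappa},\qquad\rho=\frac{1+\sin\phi}{1-\sin\phi}=\frac{(1+\gamma)(1-\kappa)}{(1-\gamma)(1+\kappa)},\qquad\beta=\frac{2\phi}\pi.\tag{3}$$

The next two lemmas are proved in Appendix A. The first bounds the misalignment between instruments and features by $\phi$.

**Lemma 4.1 (Angle Condition).** *Let $\nu=\sqrt{(1-\kappa^2)/(1-\gamma^2)}$. For every sequence and every $t\ge1$,*

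$$\nu(A_t+A_t^\top)\succeq\cos\phi\sum_{s\le t}\big(x_sx_s^\top+\nu^2w_sw_s^\top\big)\qquad\text{and}\qquad\mathcal H(A_t)\succeq\frac{1-\gamma}{1-\kappa}V_t.$$

*The first inequality also holds when the artificial rounds are removed from both sides.*

In particular, $A_t$ is invertible. We define the *residuals*

$$\epsilon_t=y_t-x_t^\top A_t^{-1}\sum_{s\le t}w_sy_s.\tag{4}$$

**Lemma 4.2 (Reduction to Residuals).** *For every sequence,*

$$L_T\le\sum_{t=1}^T\epsilon_t^2+\frac{8Y^2}{1-\gamma}\Gamma_T.$$

## 5 Worst-Case Analysis of Regularized LSTD

This section states our main results.

### 5.1 A Bound for Recursive Instrumental Variables

The central inequality uses only the angle condition, so we state it for arbitrary instruments (proof in Appendix B).

**Theorem 5.1 (Recursive Instrumental Variables).** *Let $\phi\in[0,\pi/2)$, and let $x_s,w_s\in\mathbb R^d$ and $v_s\in\mathbb R$ for $1-d\le s\le T$. Suppose that for $t=1,\dots,T$, the matrix $A_t=\sum_{s\le t}w_sx_s^\top$ satisfies*

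$$A_t+A_t^\top\succeq\cos\phi\sum_{s\le t}\big(x_sx_s^\top+w_sw_s^\top\big)\succ0.$$

*Then*

$$\sum_{t=1}^T\Big(v_t-x_t^\top A_t^{-1}\sum_{s\le t}w_sv_s\Big)^2\le\Big(\frac{1+\sin\phi}{1-\sin\phi}\Big)^d\sum_{s\le T}v_s^2.$$

**Remark 1.** The proof mixes features and instruments using a complex parameter $\zeta$. The given recursion corresponds to $\zeta=e^{i\phi}$. Real values of $\zeta$ give least squares, for which the factor is one. Each residual is a rational function of $\zeta$ with at most $d$ poles in the upper half-plane, and each pole costs at most $\frac{1+\sin\phi}{1-\sin\phi}$.

### 5.2 The Exact Competitive Ratio

Applied to LSTD, Theorem 5.1 gives the best possible factor (proof in Appendix D).

**Theorem 5.2 (Competitive Ratio).** *Let $d\ge1$, $\gamma\in[0,1)$, $\lambda\in[0,1]$ and $a>0$.*

*(i) For every sequence and every $T$, LSTD($\lambda$) satisfies*

$$L_T\le\rho^d\,L_T^\star+\frac{8Y^2}{1-\gamma}\Gamma_T.$$

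*(ii) For every $\alpha\in[0,\rho^d)$, there is $c>0$ such that, for all large $T$, some normalized sequence satisfies*

$$L_T\ge\alpha L_T(0)+cT\ge\alpha L_T^\star+cT.$$

*Hence the competitive ratio of LSTD($\lambda$) is exactly $\rho^d$.*

**Remark 2.** For $\gamma=0$ or $\lambda=1$ we have $\rho=1$, and (i) is a logarithmic regret bound of the type proved by Forster & Warmuth (2003). In every other case the ratio is exponential in $d$.

**Remark 3.** The comparator in (ii) is the zero predictor, so the result does not depend on the penalty $a\|u\|^2$. The factor of Schapire & Warmuth (1996) for TD(0) is independent of $d$. The growth in (ii) therefore cannot be attributed to bootstrapping alone.

### 5.3 The Optimal Factor at Polynomial Horizons

The sequences in Theorem 5.2(ii) are very long. At shorter horizons, the factor is controlled by $\Gamma_T$ (proof in Appendix E).

**Theorem 5.3 (Optimal Exponent).** *(i) There is an absolute constant $C_0$ such that, for every sequence and every $T$,*

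$$L_T\le\alpha_TL_T^\star+\frac{8Y^2}{1-\gamma}\Gamma_T,\qquad\alpha_T=C_0\big(\rho+\log^2(e^2+\Gamma_T)\big)(1+\Gamma_T)^\beta.$$

*(ii) Let $\gamma>0$ and $\lambda<1$. There are an absolute constant $k$ and a constant $C=C(\gamma,\lambda)$ such that, for all $d\ge C$ and $T\ge C(1+a)d^k$, some normalized sequence satisfies*

$$L_T\ge\frac{d^\beta}{C\log^2d}\,L_T(0)\qquad\text{and}\qquad L_T(0)\ge\frac{Y^2T}{Cd^k}.$$

**Remark 4.** Take $a=1$ and $T=d^{k'}$ for a fixed integer $k'>k+1$. The additive term in (i) is then negligible on the sequence in (ii). The best factor is thus $d^\beta$ up to powers of $\log d$. Bounding each round separately gives only the exponent $1$.

**Remark 5.** Part (i) does not involve $d$, so it also applies to kernel LSTD. It also shows that, for fixed $a$ and $\rho>1$, normalized sequences can approach the ratio $\rho^d$ only when $\log T$ is exponential in $d$.

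### 5.4 Stochastic Rewards

When rewards are random, the natural target is the value, that is, the expected return. The noise then enters only the additive terms (proof in Appendix F).

**Corollary 5.4 (Value Error).** *Let $(\mathcal F_t)$ be a filtration such that $x_t$ is $\mathcal F_t$-measurable and $r_t$ is $\mathcal F_{t+1}$-measurable, with $|r_t|\le(1-\gamma)Y$. Let $\tilde y_t=\mathbb E[y_t\mid\mathcal F_t]$, and define $\tilde L_T^\star$ as $L_T^\star$ with $\tilde y_t$ in place of $y_t$. Let $\alpha=\min(\rho^d,\alpha_T)$. With probability at least $1-\delta$,*

$$\sum_{t=1}^T(\tilde y_t-\hat y_t)^2\le\Big(\sqrt{\alpha\tilde L_T^\star}+\frac Y{1-\gamma}\sqrt{\Gamma_T\big(\Gamma_T+2\log\tfrac1\delta\big)}\Big)^2+\frac{8Y^2}{1-\gamma}\Gamma_T.$$

**Remark 6.** The corollary covers a trajectory of any Markov reward process with bounded rewards, from any initial state. For a fixed ergodic chain and $T\to\infty$, the classical dimension-free factor applies instead. There is no conflict with our lower bounds, whose sequences depend on $T$.

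## 6 Numerical Illustration

The following values are evaluations of (3).

| $\gamma$ | $\lambda$ | Factor per feature $\rho$ | Exponent $\beta$ |
|---|---|---|---|
| 0.5 | 0 | 3 | 0.333 |
| 0.9 | 0 | 19 | 0.713 |
| 0.9 | 0.5 | 7.21 | 0.546 |
| 0.9 | 0.9 | 1.99 | 0.216 |
| 0.99 | 0 | 199 | 0.910 |

**How the Error Is Amplified.** In the proof of Theorem 5.2(ii), the return is a sinusoid. The features are sinusoids of the same frequency, whose amplitudes grow at widely separated rates. In the limit, each feature makes twice the correction that a stationary fit would make, so it reflects the error instead of projecting it.

For least squares these reflections are orthogonal and preserve the norm. For LSTD they are oblique. With $\gamma=1/2$ and $\lambda=0$, the first feature sends the error $(1,0)$ to $(0,-\sqrt3)$, and each further feature triples the squared error again.

## 7 Conclusion

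We have proved relative loss bounds for LSTD($\lambda$) on arbitrary sequences. Its competitive ratio is exactly $\rho^d$, and at large polynomial horizons its optimal factor is $d^\beta$ up to logarithms. Thus LSTD and TD, despite their common limit on ergodic chains, have very different worst-case behavior. Between the two regimes we have the upper bound $\min(\rho^d,\alpha_T)$, but we have not proved a matching lower bound for every pair $(d,T)$.

## A Proofs of Lemmas 4.1 and 4.2

The standard facts used in the appendices are collected in Appendix G.

**Proof of Lemma 4.1.** For real $z,z'$, put $x=z-\kappa z'$ and $w=z-\gamma z'$. Expanding gives

$$2(1-\gamma\kappa)\,wx-(1-\kappa^2)\,w^2-(1-\gamma^2)\,x^2=(\gamma-\kappa)^2(z^2-z'^2).$$

Fix $\theta\in\mathbb R^d$. For $s\ge1$, apply this identity to $(z,z')=(\theta^\top z_s,\theta^\top z_{s-1})$. The right sides telescope to a nonnegative number. For an artificial round, apply it to $(\theta^\top x_s,0)$, which also gives a nonnegative right side. With or without the artificial rounds, we obtain

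$$2(1-\gamma\kappa)\sum_s(\theta^\top w_s)(\theta^\top x_s)\ge(1-\kappa^2)\sum_s(\theta^\top w_s)^2+(1-\gamma^2)\sum_s(\theta^\top x_s)^2.\tag{5}$$

By (3), $\cos\phi=\sqrt{(1-\gamma^2)(1-\kappa^2)}/(1-\gamma\kappa)$. Multiplying (5) by $\nu/(1-\gamma\kappa)$ gives the first claim.

For the second claim, normalize $\theta^\top V_t\theta=1$ and let $m=\theta^\top A_t\theta$. By Cauchy–Schwarz, $\sum_{s\le t}(\theta^\top w_s)^2\ge m^2$. Then (5) gives

$$\big((1-\kappa)m-(1-\gamma)\big)\big((1+\kappa)m-(1+\gamma)\big)\le0.$$

The smaller root is $\frac{1-\gamma}{1-\kappa}$, so $m\ge\frac{1-\gamma}{1-\kappa}$. ∎

By Lemma G.1, for all $x,x'\in\mathbb R^d$,

$$|x^\top A_t^{-1}x'|\le\frac{1-\kappa}{1-\gamma}\,\|x\|_{V_t^{-1}}\|x'\|_{V_t^{-1}}.\tag{6}$$

**Proof of Lemma 4.2.** Let $h_t=x_t^\top A_t^{-1}z_t$ and $\theta_t^\circ=A_t^{-1}\sum_{s\le t}w_sy_s$. If $\hat A_t$ is invertible, then (1) and (2) give $A_t(\theta_t^\circ-\theta_t)=z_t(y_t-x_t^\top\theta_t)$. Multiplying by $x_t^\top A_t^{-1}$ and rearranging,

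$$(1-h_t)(y_t-x_t^\top\theta_t)=\epsilon_t.\tag{7}$$

Clipping can only reduce the error, so $(1-h_t)^2(y_t-\hat y_t)^2\le\epsilon_t^2$. If $\hat A_t$ is singular, then $\det\hat A_t=(1-h_t)\det A_t$ forces $h_t=1$, and the same inequality holds. Since $(1-h_t)^2\ge1-2|h_t|$ and $|y_t-\hat y_t|\le2Y$,

$$(y_t-\hat y_t)^2\le\epsilon_t^2+8Y^2|h_t|.$$

Let $l_t=\|x_t\|_{V_t^{-1}}$. Lemma G.2 gives $\sum_{t=1}^Tl_t^2\le\Gamma_T$. Since $V_t$ is nondecreasing, $\|z_t\|_{V_t^{-1}}\le\sum_{j=0}^{t-1}\kappa^jl_{t-j}$. By (6) and Cauchy–Schwarz,

$$\sum_{t=1}^T|h_t|\le\frac{1-\kappa}{1-\gamma}\sum_{j\ge0}\kappa^j\sum_{t=j+1}^Tl_tl_{t-j}\le\frac{\Gamma_T}{1-\gamma}.\qquad∎$$

## B Proof of Theorem 5.1

If $\phi=0$, the hypothesis forces $w_s=x_s$, and the claim is Lemma G.3. Assume $\phi>0$, and write $\|v\|^2=\sum_{s\le T}v_s^2$.

**The analytic family.** Define

$$p_s=\frac{w_s+x_s}{2\cos(\phi/2)},\qquad q_s=\frac{w_s-x_s}{2\sin(\phi/2)},\qquad g_s=\frac{p_s+iq_s}2.$$

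For $\zeta\in\mathbb C$, put $x_s(\zeta)=\zeta g_s+\bar g_s$ and $w_s(\zeta)=\zeta\bar g_s+g_s$, and let

$$B_t(\zeta)=\sum_{s\le t}w_s(\zeta)x_s(\zeta)^\top,\qquad f_t(\zeta)=v_t-x_t(\zeta)^\top B_t(\zeta)^{-1}\sum_{s\le t}w_s(\zeta)v_s.$$

We have $x_s(e^{i\phi})=e^{i\phi/2}x_s$ and $w_s(e^{i\phi})=e^{i\phi/2}w_s$. Hence $f_t(e^{i\phi})$ is the $t$-th residual in the theorem.

**Location of the poles.** Expanding $B_t$ gives

$$B_t(\zeta)=\zeta^2G_t+\zeta\Theta_t+\overline{G_t},\qquad G_t=\sum_{s\le t}\bar g_sg_s^\top,\qquad\Theta_t=\frac12\sum_{s\le t}\big(p_sp_s^\top-q_sq_s^\top\big).$$

The matrices $G_t$ and $\overline{G_t}$ are Hermitian positive semidefinite. Their sum is $\frac12\sum_{s\le t}(p_sp_s^\top+q_sq_s^\top)$, which is positive definite because the $x_s$ and $w_s$ span $\mathbb R^d$. Moreover,

$$\sin^2\phi\,\big(p_sp_s^\top-q_sq_s^\top\big)=w_sx_s^\top+x_sw_s^\top-\cos\phi\,\big(x_sx_s^\top+w_sw_s^\top\big),\tag{8}$$

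so the hypothesis gives $\Theta_t\succeq0$. For $\zeta=re^{i\chi}$ with $r>0$ and $|\chi|<\pi/2$, it follows that

$$\mathcal H\big(\zeta^{-1}B_t(\zeta)\big)\succeq\cos\chi\,\big(rG_t+r^{-1}\overline{G_t}\big)\succ0.\tag{9}$$

Thus $\det B_t$ is a polynomial of degree at most $2d$ with no zero in $\{\operatorname{Re}\zeta>0\}$. For real $\zeta$, the matrix $B_t(\zeta)$ is Hermitian, so this polynomial has real coefficients. It therefore has at most $d$ zeros in the open upper half-plane, counted with multiplicity. Call them $\zeta_{t,j}$.

**The real line.** For real $\zeta$, we have $w_s(\zeta)=\overline{x_s(\zeta)}$. Outside the finitely many zeros of the determinants, $f_t(\zeta)$ is then the residual of complex least squares. Lemma G.3 gives

$$\sum_{t=1}^T|f_t(\zeta)|^2\le\|v\|^2\qquad(\zeta\in\mathbb R).\tag{10}$$

In particular, the rational function $f_t$ has no pole on $\mathbb R\cup\{\infty\}$, and (10) extends to all real $\zeta$.

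**Removing the poles.** Let $\Pi_t(\zeta)=\prod_j(\zeta-\zeta_{t,j})/(\zeta-\overline{\zeta_{t,j}})$. By Cramer's rule, $\Pi_tf_t$ has no pole in the closed upper half-plane or at infinity. Also, $|\Pi_t|=1$ on $\mathbb R$. Let $\mathsf P$ be the Poisson probability measure on $\mathbb R$ for the point $e^{i\phi}$. The Poisson formula and Jensen's inequality give

$$|\Pi_t(e^{i\phi})|^2\,|f_t(e^{i\phi})|^2\le\int|f_t|^2\,d\mathsf P.\tag{11}$$

Let $\zeta_0$ be one of the $\zeta_{t,j}$, with imaginary part $b>0$. Since $\operatorname{Re}\zeta_0\le0$,

$$|e^{i\phi}-\zeta_0|^2\ge\cos^2\phi+(\sin\phi-b)^2\ge2b(1-\sin\phi).$$

Consequently,

$$\frac{|e^{i\phi}-\overline{\zeta_0}|^2}{|e^{i\phi}-\zeta_0|^2}=1+\frac{4b\sin\phi}{|e^{i\phi}-\zeta_0|^2}\le\frac{1+\sin\phi}{1-\sin\phi}.$$

Hence $|\Pi_t(e^{i\phi})|^{-2}\le\big(\frac{1+\sin\phi}{1-\sin\phi}\big)^d$. The measure $\mathsf P$ does not depend on $t$, so summing (11) over $t$ and using (10) proves the theorem. ∎

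## C Slowly Modulated Sequences

Both lower bounds use sinusoidal features with slowly varying amplitudes. This section reduces LSTD on such sequences to a continuous-time problem. Assume $\phi>0$ and write $K=R_\phi$.

A *profile* consists of a duration $D\ge1$, a function $X:[0,D]\to\mathbb R^{2\times d}$ of bounded variation, and a unit vector $\psi\in\mathbb R^2$. Define

$$\vartheta(\tau)=\Big(I+\int_0^\tau X^\top KX\Big)^{-1}\int_0^\tau X^\top K\psi,\qquad E(\tau)=\psi-X(\tau)\vartheta(\tau).\tag{12}$$

Since $\mathcal H(K)=\cos\phi\,I$, the inverse exists and has norm at most one. The *gain* and the *size* of the profile are

$$\mathcal G=\frac1D\int_0^D\|E\|^2,\qquad\Lambda=d+D+\sup\|X\|+\operatorname{Var}(X),$$

where $\operatorname{Var}$ denotes total variation. We write $\mathrm{poly}$ for any quantity $C\Lambda^k$ with $C=C(\gamma,\lambda)$ and $k$ absolute.

**Lemma C.1 (Realization).** *For every profile, there are $P=\mathrm{poly}$ and $\mu\ge Y^2/P$ with the following property. For every $T\ge(1+a)P$, some normalized sequence satisfies*

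$$\Big|\frac{L_T}{\mu T}-\mathcal G\Big|\le\frac{(1+a)P}T,\qquad\Big|\frac{L_T(0)}{\mu T}-1\Big|\le\frac PT.$$

**Proof.** *The sequence.* Split $[-1,0)$ into $d$ equal intervals. On the $i$-th interval, let $X$ have entry $\sqrt{d/\cos\phi}$ in position $(1,i)$ and zeros elsewhere. Then $\int_{-1}^0X^\top KX=I$. Set $\psi(\tau)=\psi\,\mathbf 1\{\tau\ge0\}$, and set $E=0$ on $[-1,0)$.

Choose $\omega\in(0,\pi/2)$ with $\cos\omega=\frac{\gamma+\kappa}{1+\gamma\kappa}$. Let $m=T/(D+1)$, $\tau_t=t/m-1$ and $c_t=\sqrt2(\cos\omega t,\sin\omega t)^\top$. For $1\le t\le T$, put

$$x_t=\delta_1X(\tau_t)^\top c_t,\qquad y_t=\delta_2\,\psi(\tau_t)^\top c_t,$$

and let $y_t=0$ afterwards. Here $\delta_1=1/(\sqrt2\sup\|X\|)$ for the extended $X$, and $\delta_2=Y/\mathrm{poly}$ is fixed below.

*Averaging.* Let $U,U'$ be functions on $[-1,D]$ with values in matrices with two rows, whose suprema and variations are at most $\mathrm{poly}$. For $j\ge0$ and $t\le T$,

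$$\sum_{s=1}^{t-j}U(\tau_s)^\top c_sc_{s+j}^\top U'(\tau_{s+j})=m\int_{-1}^{\tau_t}U^\top R_{-j\omega}U'+O\big((1+j)\,\mathrm{poly}\big).\tag{13}$$

To see this, first replace $U'(\tau_{s+j})$ by $U'(\tau_s)$, at cost $O(j\,\mathrm{poly})$. Next, the entries of $c_sc_{s+j}^\top-R_{-j\omega}$ are $\pm\cos\omega(2s+j)$ and $\sin\omega(2s+j)$. Their partial sums in $s$ are bounded by $1/\sin\omega$, so Abel summation bounds their contribution by $\mathrm{poly}$. Finally, restoring the at most $j$ missing terms and replacing the Riemann sum by the integral costs $O((1+j)\,\mathrm{poly})$.

*The LSTD system.* For $s\ge1$, we have $w_s=\sum_{j=0}^{s-1}k_jx_{s-j}$, where $\sum_jk_j\zeta^j=\frac{1-\gamma\zeta}{1-\kappa\zeta}$. The argument of $\sum_jk_je^{-ij\omega}$ is that of

$$(1-\gamma e^{-i\omega})(1-\kappa e^{i\omega})=\frac{W+i(\gamma-\kappa)\sqrt W}{1+\gamma\kappa},\qquad W=(1-\gamma^2)(1-\kappa^2).$$

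By (3), this argument is $\phi$. Therefore $\sum_jk_jR_{-j\omega}=\varrho K$ for some $\varrho=\varrho(\gamma,\lambda)>0$. Since $\sum_j(1+j)|k_j|<\infty$, (2) and (13) give, whenever $\tau_t\ge0$,

$$\frac{\hat A_t}{\delta_1^2\varrho m}=I+\int_0^{\tau_t}X^\top KX+O(\varepsilon),\qquad\frac{\hat b_t}{\delta_1\delta_2\varrho m}=\int_0^{\tau_t}X^\top K\psi+O(\varepsilon).$$

Here and below, $\varepsilon$ denotes a quantity of the form $(1+a)\,\mathrm{poly}/T$. If $P$ is large enough, each such error is at most $1/2$. Then $\hat A_t$ is invertible and

$$x_t^\top\theta_t=\delta_2\big(c_t^\top X(\tau_t)\vartheta(\tau_t)+O(\varepsilon)\big).$$

*The losses.* By (12), $\vartheta$ is bounded and Lipschitz with constants $\mathrm{poly}$. We can therefore fix $\delta_2=Y/\mathrm{poly}$ so that $|y_t|\le Y$ and no prediction is clipped. When $\tau_t<0$, both $y_t$ and $\hat b_t$ vanish, so the loss is zero. In every round, we thus have

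$$y_t-\hat y_t=\delta_2\big(c_t^\top E(\tau_t)+O(\varepsilon)\big).$$

Apply (13) with $j=0$, first to $U=U'=E$ and then to $U=U'=\psi(\cdot)$. This gives

$$L_T=\delta_2^2\big(mD\,\mathcal G+O((1+a)\,\mathrm{poly})\big),\qquad L_T(0)=\delta_2^2\big(mD+O(\mathrm{poly})\big).$$

The lemma follows with $\mu=\delta_2^2D/(D+1)$. ∎

## D Proof of Theorem 5.2

**Upper bound.** Let $u$ attain $L_T^\star$. Put $v_s=y_s-u^\top x_s$ for all $s\le T$, including the artificial rounds. Then $\sum_{s\le T}v_s^2=L_T^\star$. Replacing $y_s$ by $v_s$ does not change the residuals (4), and neither does replacing $w_s$ by $\nu w_s$. By Lemma 4.1, Theorem 5.1 applies to $(x_s,\nu w_s,v_s)$ and gives $\sum_t\epsilon_t^2\le\rho^dL_T^\star$. Lemma 4.2 completes the proof of (i).

**Lower bound.** If $\phi=0$, take $x_t=0$ and $y_t=Y$. Otherwise, by Lemma C.1, it suffices to find profiles whose gain is arbitrarily close to $\rho^d$.

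*One reflection.* For a unit vector $\xi\in\mathbb R^2$, define

$$S_\xi=I-\frac2{\cos\phi}\,\xi\xi^\top K.$$

Let $\psi$ be a unit vector and $\xi=R_\alpha\psi$. Then $S_\xi\psi=\psi-b\xi$, where

$$b=\frac{2\cos(\alpha-\phi)}{\cos\phi}=2\cos\alpha+2\sin\alpha\tan\phi.$$

Hence

$$\|S_\xi\psi\|^2=1+b(b-2\cos\alpha)=1+\frac{2\sin\phi\,\big(\sin(2\alpha-\phi)+\sin\phi\big)}{\cos^2\phi}.$$

For $\alpha=\pi/4+\phi/2$, this equals $\rho$. Starting from $\psi_0=\psi$, we can therefore choose unit vectors $\xi_1,\dots,\xi_d$ in turn so that $\psi_i=S_{\xi_i}\psi_{i-1}$ satisfies $\|\psi_i\|^2=\rho^i$.

*A cascade of reflections.* For $q>1$, let the $j$-th column of $X(\tau)$ be $\exp(q^j\tau)\,\xi_j$. Put $b_j(\tau)=\exp(q^j\tau)\,\vartheta_j(\tau)$, so that $E(\tau)=\psi-\sum_jb_j(\tau)\xi_j$.

Multiply row $i$ of the linear system in (12) by $q^i\exp(-q^i\tau)$, and take the $b_j$ as unknowns. As $\tau\to\infty$, the coefficients and right-hand sides converge to those of

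$$\sum_{j=1}^d\frac{q^i}{q^i+q^j}\,\xi_i^\top K\xi_j\,b_j=\xi_i^\top K\psi,\qquad i=1,\dots,d.\tag{14}$$

As $q\to\infty$, the fraction tends to $1$ for $j<i$, to $1/2$ for $j=i$, and to $0$ for $j>i$. Thus (14) tends to the invertible triangular system

$$\frac{\cos\phi}2\,b_i=\xi_i^\top K\Big(\psi-\sum_{j<i}b_j\xi_j\Big).$$

By induction on $i$, its solution satisfies $\psi-\sum_{j\le i}b_j\xi_j=\psi_i$.

For large $q$, the system (14) is therefore invertible, and $E(\tau)$ converges as $\tau\to\infty$ to a vector $E_q$. Moreover, $E_q\to\psi_d$ as $q\to\infty$. For fixed large $q$, the gain tends to $\|E_q\|^2$ as $D\to\infty$. Taking first $q$ and then $D$ large makes it arbitrarily close to $\|\psi_d\|^2=\rho^d$. ∎

## E Proof of Theorem 5.3

### E.1 Upper Bound

The case $\phi=0$ follows from Theorem 5.2(i). For $\phi>0$, apply the construction of Appendix B to the data $(x_s,\nu w_s,v_s)$ of Appendix D, and write $f=(f_1,\dots,f_T)$. Since $\|v\|^2=L_T^\star$, Lemma 4.2 shows that it suffices to prove $\|f(e^{i\phi})\|^2\le\alpha_T\|v\|^2$.

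Fix $\zeta=re^{i\chi}$ with $r>0$ and $0\le\chi<\pi/2$. Let $U_t=rG_t+r^{-1}\overline{G_t}$, with $U_{-d}=0$.

**A determinant bound uniform in $r$.** Let $\pi_0=\frac{1+\nu}{2\cos(\phi/2)}$. On the artificial rounds, $g_s=\mathsf g\,x_s$ for a scalar $\mathsf g$ with real part $\pi_0/2$. Hence $U_0=(r+r^{-1})\,a|\mathsf g|^2I$.

On rounds $1,\dots,T$, the instruments are the convolution of the features with coefficients of total absolute value $1+\frac{\gamma-\kappa}{1-\kappa}\le2$. Young's inequality gives

$$\sum_{s=1}^Tp_sp_s^\top\preceq4\pi_0^2\,(V_T-aI)\preceq16|\mathsf g|^2(V_T-aI).$$

By (8) and the last statement of Lemma 4.1, $\sum_{s=1}^Tq_sq_s^\top\preceq\sum_{s=1}^Tp_sp_s^\top$. Therefore

$$U_T-U_0\preceq\frac{r+r^{-1}}2\sum_{s=1}^T\big(p_sp_s^\top+q_sq_s^\top\big)\preceq16(r+r^{-1})|\mathsf g|^2(V_T-aI).$$

Using Lemma G.2 and $\log(1+16x)\le16\log(1+x)$ for $x\ge0$, we obtain

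$$\sum_{t=1}^T\operatorname{tr}\big(U_t^{-1}(U_t-U_{t-1})\big)\le16\,\Gamma_T.\tag{15}$$

**A bound in the quadrant.** For every $\theta\in\mathbb C^d$ and every $s$, both $|x_s(\zeta)^\top\theta|^2$ and $|\theta^*w_s(\zeta)|^2$ are at most

$$2\big(r^2|g_s^\top\theta|^2+|\bar g_s^\top\theta|^2\big)=2r\,\theta^*(U_s-U_{s-1})\theta.$$

Take $\theta=B_t(\zeta)^{-1}\sum_{s\le t}w_s(\zeta)v_s$. By (9) and Cauchy–Schwarz,

$$r\cos\chi\;\theta^*U_t\theta\le|\theta^*B_t(\zeta)\theta|\le\sqrt{2r\,\theta^*U_t\theta}\;\|v\|.$$

Thus $r\,\theta^*U_t\theta\le2\|v\|^2/\cos^2\chi$, and

$$|f_t(\zeta)-v_t|^2\le2r\,\theta^*(U_t-U_{t-1})\theta\le\frac{4\|v\|^2}{\cos^2\chi}\operatorname{tr}\big(U_t^{-1}(U_t-U_{t-1})\big).$$

Summing over $t$ and using (15) gives

$$\|f(re^{i\chi})\|\le\Big(1+\frac{8\sqrt{\Gamma_T}}{\cos\chi}\Big)\|v\|.\tag{16}$$

**Interpolation.** For $\chi\in[\phi,\pi/2)$, the function $f$ is holomorphic and bounded on the sector $0\le\arg\zeta\le\chi$. By (10), (16) and Lemma G.4,

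$$\|f(e^{i\phi})\|^2\le\Big(1+\frac{8\sqrt{\Gamma_T}}{\cos\chi}\Big)^{2\phi/\chi}\|v\|^2.\tag{17}$$

Let $\ell=\log(e^2+\Gamma_T)\ge2$. We distinguish two cases.

If $\beta\le1-1/\ell$, take $\chi=\frac\pi2(1-1/\ell)$, so that $\cos\chi\ge1/\ell$. The number $Q=1+8\ell\sqrt{\Gamma_T}$ satisfies $Q\le9\ell e^{\ell/2}\le e^{4(\ell-1)}$ and $Q^2\le65\ell^2(1+\Gamma_T)$. The factor in (17) is then at most

$$Q^{2\beta}Q^{2\beta/(\ell-1)}\le65e^8\ell^2(1+\Gamma_T)^\beta.$$

If $\beta>1-1/\ell$, take $\chi=\phi$. Since $\cos^{-2}\phi\le\rho$ and $(1+\Gamma_T)^{1-\beta}\le e$, the factor is at most $65e\rho(1+\Gamma_T)^\beta$.

This proves (i) with $C_0=65e^8$. ∎

### E.2 Lower Bound

Let $n=\lfloor d/4\rfloor$ and $\sigma=1/\log n$, with $d$ large enough that $\sigma\le1/4$. Constants $C$ depend only on $\gamma$ and $\lambda$. We construct a piecewise constant profile with gain at least $n^\beta/(C\log^2n)$. In this section, $z$ denotes a point of the unit circle.

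**A polynomial with values in a sector.** Define $\phi'\in(0,\phi)$ by $\tan\phi'=(1-2\sigma)\tan\phi$, and let $\beta'=2\phi'/\pi$. Then $\beta-\beta'\le C\sigma$. Let $a_j\ge0$ be the Taylor coefficients of $(1-z)^{-\beta'}$, and let

$$F(z)=\sum_{j=0}^n\Big(1-\frac j{n+1}\Big)a_jz^j.$$

The boundary values of $(1-z)^{-\beta'}$ are integrable, have positive real part, and lie in the convex cone $\{|\arg|\le\phi'\}$. The polynomial $F$ is their convolution with the Fejér kernel. Hence, on the unit circle,

$$\operatorname{Re}F>0,\qquad|\operatorname{Im}F|\le(1-2\sigma)\tan\phi\,\operatorname{Re}F.$$

Its constant coefficient is $1$. Using $1+\beta'/j\ge(1+1/j)^{\beta'}$, we also have

$$F(1)\ge\frac12\sum_{j\le n/2}a_j=\frac12\prod_{1\le j\le n/2}\Big(1+\frac{\beta'}j\Big)\ge\frac{n^{\beta'}}4\ge\frac{n^\beta}C.\tag{18}$$

**A prediction filter.** The real trigonometric polynomials

$$P_\pm=\frac12\Big(\frac{(1-\sigma)\operatorname{Re}F}{\cos\phi}\pm\frac{\operatorname{Im}F}{\sin\phi}\Big)$$

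satisfy $P_\pm\ge\frac{\sigma\operatorname{Re}F}{2\cos\phi}>0$ and $P_-(z)=P_+(\bar z)$. By Lemma G.5, $P_+=|\varphi_+|^2$ for a polynomial $\varphi_+$ of degree at most $n$ with no zero in the closed disc. Let $\varphi_-$ have the conjugate coefficients, so that $P_-=|\varphi_-|^2$.

The row vectors $\mathbf n=(1,i)/\sqrt2$ and $\bar{\mathbf n}$ are orthonormal, and $\mathbf nK^{-1}=e^{-i\phi}\mathbf n$. Define the row-valued functions

$$\varphi=\varphi_+\mathbf n+\varphi_-\bar{\mathbf n},\qquad\tilde\varphi=\frac12\Big(\overline{F/\varphi_+}\;\mathbf n+\overline{F/\varphi_-}\;\bar{\mathbf n}\Big),\qquad\Delta=\tilde\varphi-\varphi K^{-1}.$$

The function $\varphi(z)=\sum_{j=0}^n\varphi_jz^j$ has real coefficients. The Fourier coefficients of $\tilde\varphi$ with positive index vanish, because $F/\varphi_\pm$ is holomorphic on the closed disc.

Since $\|\varphi\|^2=P_++P_-=(1-\sigma)\operatorname{Re}F/\cos\phi$, Parseval's identity gives $\|\varphi_0\|^2\le(1-\sigma)/\cos\phi$. Therefore

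$$\|\varphi(1)\|^2\ge F(1)\,\|\varphi_0\|^2>0.\tag{19}$$

**The features.** Direct computation gives $\tilde\varphi\varphi^*=\bar F$ and

$$\varphi K^{-1}\varphi^*=e^{-i\phi}P_++e^{i\phi}P_-=\bar F-\sigma\operatorname{Re}F.$$

Thus $\Delta\varphi^*=\sigma\operatorname{Re}F>0$. The positive semidefinite $2\times2$ symbol $\Sigma=\Delta^*\Delta/(\sigma\operatorname{Re}F)$ therefore satisfies $\varphi\Sigma=\Delta$. Equivalently,

$$\varphi M=\tilde\varphi,\qquad M=\Sigma+K^{-1}.\tag{20}$$

From $|F|\le\operatorname{Re}F/\cos\phi$ and the lower bound on $P_\pm$, both $\|\tilde\varphi\|^2$ and $\|\varphi\|^2$ are at most $\operatorname{Re}F/(\sigma\cos\phi)$. Hence

$$\|\Sigma(z)\|\le N:=\frac4{\sigma^2\cos\phi}\le C\log^2n.$$

By construction, $\Sigma(\bar z)=\overline{\Sigma(z)}$, so the Fourier coefficients $\Sigma_j$ are real. The block Toeplitz matrix $(\Sigma_{i-l})_{1\le i,l\le2n}$ is real and positive semidefinite, of size $4n\le d$. Choose $X_1,\dots,X_{2n}\in\mathbb R^{2\times d}$ such that $X_iX_l^\top=\Sigma_{i-l}$. Our profile is

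$$D=2n,\qquad X(\tau)=X_j\ \text{ for }\tau\in[j-1,j),\qquad X(D)=X_{2n},\qquad\psi=\frac{\varphi(1)^\top}{\|\varphi(1)\|}.$$

Since $\|X_j\|^2\le N$, its size is at most $Cd\log d$.

**The error at the start of a block.** Fix $j$ with $n<j\le2n$. Write $\vartheta=\vartheta(j-1)$ and $E_j=\psi-X_j\vartheta$, and put $\eta_l=K(\psi-X_l\vartheta)$ for $l<j$. Equation (12) says that $\vartheta=\sum_{l<j}X_l^\top\eta_l$. In terms of the Fourier coefficients $M_i$ of $M$, this gives

$$\psi=\sum_{l<j}M_{i-l}\,\eta_l\quad(1\le i<j),\qquad\psi=E_j+\sum_{l<j}M_{j-l}\,\eta_l.$$

For $j-n\le i<j$, multiply the $i$-th equation by $\varphi_{j-i}$. Multiply the last equation by $\varphi_0$, and add them all. The coefficient of $\eta_l$ is the Fourier coefficient of $\varphi M$ of index $j-l\ge1$, which vanishes by (20). Hence $\varphi_0E_j=\varphi(1)\psi=\|\varphi(1)\|$. By (19),

$$\|E_j\|^2\ge F(1).$$

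**The error within a block.** Let $B=I+\sum_{l<j}X_l^\top KX_l$ and $s\in[0,1)$. Subtracting the systems (12) at times $j-1+s$ and $j-1$ gives

$$B\big(\vartheta(j-1+s)-\vartheta\big)=sX_j^\top K\,E(j-1+s).$$

It follows that $E_j=(I+sX_jB^{-1}X_j^\top K)\,E(j-1+s)$. Since $\|B^{-1}\|\le1$, we get $\|E(j-1+s)\|\ge\|E_j\|/(1+sN)$. Squaring, integrating over the last $n$ blocks and using (18),

$$\mathcal G\ge\frac{F(1)}{2(1+N)}\ge\frac{n^\beta}{C\log^2n}.$$

For $d\ge C$, this gain is at least one. Apply Lemma C.1 with $T\ge2(1+a)P$. Then $L_T\ge\mu T\mathcal G/2$ and $\mu T/2\le L_T(0)\le3\mu T/2$, which proves (ii). ∎

## F Proof of Corollary 5.4

Let $\eta_t=r_t+\gamma\tilde y_{t+1}-\tilde y_t$. Given $\mathcal F_t$, this variable is centered and lies in an interval of length $2Y$. By Hoeffding's lemma, it is conditionally $Y$-sub-Gaussian.

Young's inequality gives $aI+(1-\kappa)^2\sum_{s=1}^tz_sz_s^\top\preceq V_t$. Apply Lemma G.6 to the vectors $(1-\kappa)z_s$. With probability at least $1-\delta$, the sums $S_t=\sum_{s=1}^{t-1}z_s\eta_s$ satisfy

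$$(1-\kappa)^2\|S_t\|_{V_t^{-1}}^2\le Y^2\big(\Gamma_T+2\log\tfrac1\delta\big)\qquad\text{for all }t\le T.$$

Put $n_t=x_t^\top A_t^{-1}S_t$. On this event, (6) and Lemma G.2 give

$$\sum_{t=1}^Tn_t^2\le\frac{Y^2}{(1-\gamma)^2}\,\Gamma_T\big(\Gamma_T+2\log\tfrac1\delta\big).$$

Let $\tilde\epsilon_t$ be the residual (4) for the targets $\tilde y_t$. Appendices D and E.1 give $\sum_t\tilde\epsilon_t^2\le\alpha\tilde L_T^\star$ on every sample path. Since

$$\hat b_t=\sum_{s\le t}w_s\tilde y_s-z_t\tilde y_t+S_t,$$

identity (7) becomes $(1-h_t)(\tilde y_t-x_t^\top\theta_t)=\tilde\epsilon_t-n_t$. The rest of the proof of Lemma 4.2 yields

$$\sum_{t=1}^T(\tilde y_t-\hat y_t)^2\le\sum_{t=1}^T(\tilde\epsilon_t-n_t)^2+\frac{8Y^2}{1-\gamma}\Gamma_T.$$

The triangle inequality in $\mathbb R^T$ completes the proof. ∎

## G Intermediary Lemmas

The results in this section are standard.

**Lemma G.1.** *If $V\succ0$ and $\mathcal H(A)\succeq cV$ with $c>0$, then $A$ is invertible and $\|V^{1/2}A^{-1}V^{1/2}\|\le1/c$.*

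**Proof.** For $B=V^{-1/2}AV^{-1/2}$ and every $\theta$, we have $c\|\theta\|^2\le|\theta^*B\theta|\le\|\theta\|\,\|B\theta\|$. ∎

**Lemma G.2 (Log-Determinant Potential).** *If $0\prec U_0\preceq\dots\preceq U_T$ are Hermitian, then*

$$\sum_{t=1}^T\operatorname{tr}\big(U_t^{-1}(U_t-U_{t-1})\big)\le\log\frac{\det U_T}{\det U_0}.$$

**Proof.** Apply $1-x\le-\log x$ to the eigenvalues of $U_t^{-1}U_{t-1}$, and sum over $t$. ∎

**Lemma G.3 (Be the Leader).** *Let $x_s\in\mathbb C^d$ and $v_s\in\mathbb C$. If $\theta_t$ minimizes $\sum_{s\le t}|v_s-x_s^\top\theta|^2$ over $\mathbb C^d$, then*

$$\sum_{t=1}^T|v_t-x_t^\top\theta_t|^2\le\sum_{s\le T}|v_s|^2.$$

**Proof.** The minimum values $J_t$ satisfy $J_t\ge J_{t-1}+|v_t-x_t^\top\theta_t|^2$. Moreover, $J_0\ge0$ and $J_T\le\sum_{s\le T}|v_s|^2$. ∎

**Lemma G.4 (Hadamard's Three-Lines Theorem, in the Variable $\log\zeta$).** *Let $0<\chi<\pi$, and let $f$ be a bounded holomorphic $\mathbb C^T$-valued function on $\{\zeta\ne0:0\le\arg\zeta\le\chi\}$. Suppose $\|f\|\le M_0$ on the ray $\arg\zeta=0$ and $\|f\|\le M_1$ on the ray $\arg\zeta=\chi$. Then $\|f(e^{i\phi})\|\le M_0^{1-\phi/\chi}M_1^{\phi/\chi}$ for $0\le\phi\le\chi$.*

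**Lemma G.5 (Fejér–Riesz).** *A trigonometric polynomial of degree at most $n$ that is strictly positive on the unit circle equals $|\varphi|^2$ there, for some polynomial $\varphi$ of degree at most $n$ with no zero in the closed unit disc.*

**Lemma G.6 (Abbasi-Yadkori et al., 2011, Theorem 1).** *Let $\xi_s\in\mathbb R^d$ be $\mathcal F_s$-measurable. Let $\eta_s$ be $\mathcal F_{s+1}$-measurable and $Y$-sub-Gaussian given $\mathcal F_s$. Put $Z_t=aI+\sum_{s=1}^t\xi_s\xi_s^\top$. With probability at least $1-\delta$, for all $t\ge0$,*

$$\Big\|\sum_{s=1}^t\eta_s\xi_s\Big\|_{Z_t^{-1}}^2\le Y^2\big(\log\det(Z_t/a)+2\log\tfrac1\delta\big).$$
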